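# Guidance Restores Serial Depth: What Perfect Diffusion Models Compute under Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model whose constant-depth network computes the exact score is known to solve only problems in $\mathsf{TC}^0$, however many denoising steps it takes. This has been read as evidence that score matching cannot supply serial computation. The known theorems concern unguided sampling. We determine what the same models compute under classifier-free guidance (CFG). For every fixed guidance weight $w>0$, exact $\mathsf{TC}^0$ denoisers run for $O(T)$ guided steps decide exactly the languages with polynomial-size majority circuits of depth $O(T)$. Polynomially many steps therefore give $\mathsf{P/poly}$. This holds for DDIM and DDPM, and the computation persists in continuous time. The construction uses the anomalous contraction exponent $1+w$ identified by S. Zhang [1] as a clock, which walks the posterior through the layers of a circuit. The unconditional law can be a standard Gaussian. For DDPM on normalized data in dimension $d$, the transition occurs at $w=d^{-1/2+o(1)}$. In bounded dimension, guided DDPM decides exactly $\mathsf{L/poly}$. These are expressivity results for exact denoisers, and we make no claim about what trained networks learn.

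## 1 Introduction

A diffusion sampler calls its network many times in sequence, so it appears to perform a deep computation. Liu [2] showed that this appearance can mislead. In fixed dimension, if a $\mathsf{TC}^0$ network computes the exact score, the sampler solves only $\mathsf{TC}^0$ problems. This barrier is the main diffusion result of the serial scaling hypothesis [3], and it extends to deterministic targets in any dimension [4]. The known ways around it drop the requirement that the field be a score [2, 5] or add a memory channel to the sampler [5]. Liu leaves open the territory between exact scores and arbitrary fields, and [3, 4] point to models beyond score matching. These theorems do not cover the way conditional models are usually sampled. We ask: *what can perfectly score-matched shallow networks compute once their outputs are combined by guidance?*

**The anomalous exponent is a clock.** CFG [6] samples with $D_w=(1+w)D_c-wD_u$, where $D_c$ and $D_u$ are the conditional and unconditional denoisers. S. Zhang [1] studied directions in which the class is collapsed and the marginal is not. There the guided state eventually contracts like $\sigma^{1+w}$, although no true denoiser contracts it faster than $\sigma$. In [1] this is a source of numerical stiffness. We use it as a resource. The guided state is smaller than the noise level predicts, and the deficit grows steadily during sampling. With many such directions, an exact denoiser measures the deficit accurately.

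**The program is a funnel.** A Bayes denoiser treats the deficit as evidence for a narrower mixture component. We take the class to be a row of components of decreasing width. Without guidance the posterior settles on one component. With guidance it visits them in order. Every third component encodes a layer of majority gates, and denoising under that component evaluates the layer.

**Contributions.**

- **A simulation.** Every majority circuit of depth $T$ is evaluated in $O(T)$ guided steps, and on all finer meshes (Theorem 1). The marginal is $\mathcal N(0,I)$, and every layer has inverse-polynomial probability under the class.
- **An exact characterization.** At each fixed $w>0$, sampling steps and circuit depth agree up to constant factors (Theorem 2). At $w=0$ the power is at most $\mathsf{TC}^0$ in every dimension (Proposition 1).
- **A threshold and a limit on distillation.** For DDPM, the critical weight is $d^{-1/2}$, sharp in the exponent (Corollary 1). Unless $\mathsf P\subseteq\mathsf{NC}$, some guided models admit no polylogarithmic-step student (Corollary 2).
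- **Bounded dimension.** In the fixed-dimensional setting of the original barrier, guided DDPM decides exactly $\mathsf{L/poly}$, and five dimensions suffice (Theorem 3).

Section 5 states the limits of these results. All proofs are in the appendices.

## 2 Perfect models and the guided clock

**The samplers.** The denoiser of a law $p$ on $\mathbb R^d$ is $D(x,\sigma)=\mathbb E[X\mid X+\sigma Z=x]$, where $X\sim p$ and $Z\sim\mathcal N(0,I)$. We set $D(\cdot,\infty)=\mathbb EX$. With
$$t=\sigma^{-2},\qquad \theta=tx,$$
the denoiser is the mean of $p$ reweighted by $e^{\langle\theta,X\rangle-t|X|^2/2}$. We choose units in which sampling runs from $\sigma=\infty$ to $\sigma=1$. Remark 1 treats $\sigma=0$.

Put $\tau=1/\sigma$ for DDIM [7] and $\tau=1/\sigma^2$ for DDPM [8], and let $U=\tau x$. Take a mesh $0=\tau_0<\dots<\tau_N=1$, with steps $h_k=\tau_{k+1}-\tau_k$ and $h=\max_kh_k$. Both samplers have the form
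$$U_0=W(0),\qquad U_{k+1}=U_k+h_kD_{w_k}(x_k,\sigma_k)+W(\tau_{k+1})-W(\tau_k),\tag{1}$$
with $w_k=w$. For DDIM, $W(\tau)\equiv Z$. For DDPM, $W$ is a standard Brownian motion. Our third sampler is the *fitted step* of [1], which is DDIM with
$$w_k=\frac{r_k-r_k^{1+w}}{1-r_k},\qquad r_k=\frac{\sigma_{k+1}}{\sigma_k}.$$

For sub-Gaussian laws, the denoiser is smooth in $(\theta,t)$ and grows at most linearly in $\theta$. Hence (1) converges in law to the guided ODE or SDE as $h\to0$. At $w=0$ the limiting output is distributed as $X+Z$ with $X\sim p_c$.

**The computational model.** All circuit classes are non-uniform, as in [2, 5]. Write $\mathsf{TC}[T]$ for the languages with polynomial-size majority circuits of depth $O(T(n))$. Then $\mathsf{TC}[\log^in]=\mathsf{TC}^i$, and the union over polynomials $T$ is $\mathsf{P/poly}$. We identify a language with a function $f:\{\pm1\}^*\to\{\pm1\}$.

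**Definition 1 (perfect model).** For each $n$, a perfect model specifies a dimension $d\le\mathrm{poly}(n)$, an output coordinate, a margin $\mu\ge1$, and sub-Gaussian laws $p_u$ and $p_c$, $c\in\{\pm1\}^n$, on $\mathbb R^d$. They must satisfy:

1. All second moments are at most $\mathrm{poly}(n)$, and $\mathbb E_{p_c}(X^{\rm out})^2\le4\mu^2$.
2. $p_c\le2^{\mathrm{poly}(n)}p_u$ for every prompt $c$.
3. $\mathsf{TC}^0$ circuits compute the exact denoisers $D_c,D_u$ to any polynomial number of bits, given $c$ and rational $x$ and $\sigma^2\ge1$, or $\sigma=\infty$.

Condition 2 makes $p_u$ the true marginal of a joint law. Each prompt receives probability $2^{-\mathrm{poly}(n)}$, and one further label carries the remaining mass.

**Definition 2 (deciding).** Fix a sampler and a weight $w$. The model *decides $f$ in $N(n)$ steps* if, for every prompt and every mesh with $h\le1/N(n)$, the final state satisfies $f(c)\,x^{\rm out}\ge\mu$ with probability at least $0.9$.

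The success event is closed, so the continuous-time sampler then succeeds as well. Computation caused only by discretization error does not count.

**Proposition 1 (the barrier, in any dimension).** *Suppose a perfect model decides $f$ in any number of steps, and let*
$$\mathcal I=\max_c\mathrm{KL}\big(p_c*\mathcal N(0,I)\,\big\|\,p_u*\mathcal N(0,I)\big).$$
*If $w=0$, or if the sampler is DDPM and $w^2\mathcal I\le10^{-4}$, then $f\in\mathsf{TC}^0$.*

**The deficit.** Consider one coordinate with class law $\delta_0$ and marginal $\mathcal N(0,1)$, a discriminative direction in the sense of [1]. For $k\ge1$, define the deficit $\chi_k$ by $\mathrm{Var}(x_k)=\sigma_k^2(1-\chi_k)$. It vanishes identically when $w=0$.

**Lemma 1 (the guided clock).** *Let $\Gamma\ge1$, $0<w\le\Gamma$ and $h\le1/(2\Gamma)$. Put*
$$\chi(\tau)=\begin{cases}1-(1+\tau^2)^{-w}&\text{for DDIM and the fitted step},\\[3pt] \frac{2w}{1+2w}\int_0^1\big[1-(1+\tau s)^{-1-2w}\big]\,ds&\text{for DDPM}.\end{cases}$$
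*Then, with $C$ depending only on $\Gamma$,*
$$0\le\chi_k\le2w\tau_k,\qquad|\chi_k-\chi(\tau_k)|\le Cwh,\qquad0\le\chi'\le w,\qquad\chi(\tau)\ge\tfrac16\min(w,1)\,\tau^2 .$$

The first formula for $\chi$ comes directly from the exact guided factor of [1, Lemma 1]. Gaussian variance formulas for both samplers also appear in [9].

## 3 The funnel and the depth of guided sampling

Our main claim is that *any positive guidance weight turns a constant number of denoising steps into one layer of computation.* We first build the model, then match it with upper bounds, and finally treat bounded dimension.

**The circuit.** We use layered circuits with gate sets $G_0,\dots,G_T$. Layer $G_0$ holds the prompt bits and the constant $1$. Each wire $e$ joins consecutive layers and has a sign $\epsilon_e=\pm1$. Parallel wires are allowed. A gate outside $G_0$ has odd fan-in and value
$$\mathrm{val}(g)=\mathrm{sign}\sum_{e\in\mathrm{in}(g)}\epsilon_e\,\mathrm{val}(\mathrm{tail}\,e).$$
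The last layer is a single gate $g_*$ with value $f(c)$ and one outgoing wire, called out. Let $S$ be the number of wires.

Padding with constants and identity gates puts every majority circuit in this form, with polynomial growth in size and constant-factor growth in depth. It also lets us assume that $S\ge n$ and that $T$ and $S$ exceed any given constants. For each gate, define
$$v_g=\sum_{e\in\mathrm{in}(g)}\epsilon_e\mathbf e_e+\sum_{e\in\mathrm{out}(g)}\mathbf e_e\in\mathbb R^S .$$
Within a layer these vectors have disjoint supports.

**Definition 3 (the funnel).** Fix $\Gamma\ge1$, $\underline w\in(0,1]$ and an integer $m\ge S^{24}/\underline w^2$. Set
$$M=4T+3,\qquad R=S^3,\qquad\rho=S^4,\qquad\kappa=48M/\underline w,\qquad\delta=S^{-C_1},$$
where $C_1=C_1(\Gamma)\ge12$ is fixed in the proof. Write $x=(y,\xi,z)\in\mathbb R^m\times\mathbb R\times\mathbb R^S$, so $d=m+1+S$. We call $\xi$ the axis and $z$ the wires. The output coordinate is the wire out.

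The marginal is $p_u=\mathcal N(0,I_d)$. A sample from $p_c$ is drawn as follows.

1. Draw $j\in\{0\}\cup\{T,\dots,M\}$ with probabilities $\pi_j$. Here $\pi_0=1-\delta$, and the other indices share $\delta$ equally.
2. If $j=j_\ell:=T+3(\ell+1)$ for some $0\le\ell\le T$, put $\psi^z=R\sum_{g\in G_\ell}s_gv_g$. In layer $0$, $s_g=\mathrm{val}(g)$. In the other layers, the $s_g$ are independent fair signs. For all other $j$, put $\psi^z=0$.
3. Output $\psi+\sqrt{a_j}\,Z$, where $\psi=(0,\rho j,\psi^z)$ and $a_j=2\kappa\rho^2(M+1-j)/m$.

Only component $j_0$ depends on the prompt, and no gate is evaluated in drawing from $p_c$.

**Theorem 1 (guidance evaluates the circuit).** *For each $\Gamma\ge1$ there are constants $C_0,C_1$ such that the following holds when $T$ and $S$ are large enough in terms of $\Gamma$.*

*(a) If $m\le\mathrm{poly}(n)$, the funnel is a perfect model with margin $\mu=1$, and $\mathbb E_{p_c}|X|^2\le d$.*

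*(b) Take any $w\in[\underline w,\Gamma\underline w]$, any of the three samplers, any prompt, and any mesh with $h\le1/(C_0T)$. With probability at least $1-1/S$,*
$$f(c)\,x_N^{\rm out}\ge R/C_0\ge1\qquad\text{and}\qquad\big|D_c(x_N,1)-(0,\rho M,Rf(c)v_{g_*})\big|\le1 .$$

The proof shows that the posterior over $j$ concentrates near $\xi/\rho+\kappa\chi$. The deficit keeps this point ahead of the current position on the axis, and the denoiser pulls the position after it. While layer $\ell$ is active, the denoiser applies $\tanh$ to each gate's signed input sum and adds the result to its wires. The second conclusion says that a final call to $D_c$ returns the centre that encodes the correct answer, with the earlier layers erased. This call is the fitted step of [1] from $\sigma=1$ to $\sigma=0$.

**Theorem 2 (steps equal depth).** *Fix $w>0$, one of the three samplers, and a polynomially bounded $T(n)\ge1$. The languages decided by perfect models in $O(T)$ steps are exactly $\mathsf{TC}[T]$. In particular, $O(\log^in)$ steps give $\mathsf{TC}^i$, and polynomially many steps give $\mathsf{P/poly}$.*

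The weight may also vanish as the dimension grows.

**Corollary 1 (the critical weight).** *Consider DDPM on perfect models with $p_u=\mathcal N(0,I_d)$ and $\mathbb E_{p_c}|X|^2\le d$. At $0\le w\le d^{-1/2}/100$, they decide only languages in $\mathsf{TC}^0$. For every $\varepsilon\in(0,\frac12]$, at $w=d^{-1/2+\varepsilon}$ they decide every language in $\mathsf{P/poly}$ in polynomially many steps.*

Guided samplers are often distilled into few-step students [10]. By a *student* we mean a sequence of $\mathsf{TC}^0$ calls, each acting on the prompt, the previous output and fresh noise.

**Corollary 2 (a limit on distillation).** *Fix $w>0$ and assume $\mathsf P\not\subseteq\mathsf{NC}$. There is a perfect model whose class laws can be sampled in one $\mathsf{TC}^0$ call, up to rounding, with the following property. No student with polylogarithmically many calls matches the law of $\mathrm{sign}(x^{\rm out})$ under guidance to total variation $1/4$ on all prompts.*

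**Bounded dimension.** The funnel stores each wire in its own coordinate. In bounded dimension, memory must be reused. Discriminative directions provide the erasure: if the class is collapsed on a register and the marginal is spread out, guidance drives that register to zero.

**Theorem 3 (bounded dimension gives logarithmic space).** *Fix $w>0$. The languages decided by DDPM in polynomially many steps, on perfect models of bounded dimension, are exactly $\mathsf{L/poly}$. Dimension five and laws supported on polynomially many points suffice.*

This class contains the word problem for the symmetric group on five letters. That problem is $\mathsf{NC}^1$-complete [11], and it is the example of a serial problem given in [2].

**Remark 1 (sampling to zero noise).** Convolving $p_c$ and $p_u$ with $\mathcal N(0,I)$ shifts the noise variance by one. The continuous-time sampler for the smoothed pair, run to $\sigma=0$, has the same output law as the original one run to $\sigma=1$. Our continuous-time constructions therefore do not rely on early stopping.

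**Remark 2 (good but imperfect scores).** Liu [2] conjectures that the barrier survives sufficiently good score approximation, and leaves the error measure open. In Corollary 1, under the noised class law at any $\sigma\ge1$,
$$\mathbb E|D_w-D_c|^2\le2w^2\big(\mathbb E|D_c|^2+\mathbb E|D_u|^2\big)\le3w^2d .$$
So a mean squared error of $3d^{-1+2\varepsilon}$ per coordinate does not preserve the barrier.

## 4 Related work

Results on the power of continuous samplers differ in what they assume about the field. Liu [2] and Liu et al. [3] derive the $\mathsf{TC}^0$ barrier for accurate scores from fast convergence. Diaz Chao et al. [4] recover a deterministic target from one score evaluation, and Proposition 1 extends their one-call argument. For unrestricted fields, Liu [2] simulates counter machines.

The closest positive results are those of Z. Zhang et al. [5]. They show that bounded fields with constant Lipschitz norm stay in $\mathsf{TC}^0$, that a designed $O(T)$-Lipschitz field simulates depth $T$, and that self-conditioning reaches $\mathsf{P/poly}$ in polynomially many steps. Their fields need not be the exact fields of any data law. Theorem 2 attains the same power with exact denoisers and the standard sampler.

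Analogous simulations are known for chain of thought [12] and diffusion language models [13]. Driving a symmetric network through a circuit with a clock goes back to work on Hopfield nets [14]. The shape of our class recalls Neal's funnel [15]. The distortion of the guided law is studied in [9, 16, 17], and the exponent and gauge we use come from [1]. Oracle lower bounds for parallel sampling [18] concern the cost of producing a sample, which is a different question from the languages a sampler decides.

## 5 Discussion and limitations

**What is proved.** Theorems 2 and 3 are unconditional equalities of complexity classes. Together with Proposition 1, they show that the $\mathsf{TC}^0$ upper bound depends on unguided sampling as well as on exact score matching.

**What is conditional.** That guidance strictly adds power requires $\mathsf{TC}^0\ne\mathsf{P/poly}$. Corollary 2 requires $\mathsf P\not\subseteq\mathsf{NC}$.

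**What is not claimed.** The guided trajectory leaves the typical set of the noised class, and we use the exact denoiser there. A network with small training loss need not reproduce the computation. The answer is also atypical for the class, whose wires are usually blank. Our denoisers have large Lipschitz constants, consistent with [5], and the polynomial exponents are not optimized. Theorem 3 uses exponentially small component weights and a non-Gaussian marginal.

**Scope and outlook.** The weak-guidance upper bound and the bounded-dimension characterization are proved only for DDPM. Their DDIM counterparts remain open, as does the behaviour inside the window $w=d^{-1/2+o(1)}$.

## A Deferred proofs

### A.1 Proof of Proposition 1

Let $\mathbb P_w$ be the path law of the continuous DDPM sampler. Then $\mathbb P_0$ is the law of $(tX+W(t))_{t\le1}$ with $X\sim p_c$, and $\mathbb P_{-1}$ is the same with $X\sim p_u$ [19]. Given the endpoint, both are Brownian bridges, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_{-1})\le\mathcal I$. By Girsanov's theorem,
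$$\mathrm{KL}(\mathbb P_0\|\mathbb P_w)=\frac{w^2}2\,\mathbb E_0\!\int_0^1|D_c-D_u|^2dt=w^2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{-1})\le w^2\mathcal I .$$
If $w^2\mathcal I\le10^{-4}$, Pinsker's inequality bounds the total variation distance by $0.01$.

Under either hypothesis, then, $Y=f(c)(X^{\rm out}+Z^{\rm out})$ is at least $\mu$ with probability at least $0.89$. Since $\mathbb EY^2\le5\mu^2$, Cauchy–Schwarz gives
$$f(c)\,\mathbb EX^{\rm out}=\mathbb EY\ge\big(0.89-\sqrt{0.55}\big)\mu>0.1 .$$
One evaluation of $D_c(\cdot,\infty)$ therefore determines $f(c)$. ∎

### A.2 The gauge identity and proof of Lemma 1

For the fitted step, the inequalities $wr^w(1-r)\le1-r^w\le w(1-r)/r$ give $wr_k^{1+w}\le w_k\le w$. Since $1-r_k=h_k/\tau_{k+1}$,
$$0\le\tau_k(w-w_k)\le w(1+w)h.\tag{2}$$

Let $\nu_k=\tau_k$ for DDIM and the fitted step, and $\nu_k=1$ for DDPM. Then $\theta_k=\nu_kU_k$ and $t_k=\nu_k\tau_k$. A standard Gaussian marginal has $D_u=\theta/(1+t)$. Define
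$$b_k=\frac{h_kw_k\nu_k}{1+t_k},\qquad\Phi_k=\prod_{i<k}(1-b_i),\qquad q_k=\frac{h_k(1+w_k)}{\Phi_{k+1}} .$$
These satisfy $0\le b_k\le wh_k\le\frac12$, $1/C\le\Phi_k\le1$ and $h_k\le q_k\le Ch_k$.

Let $Y_0=W(0)$ and $Y_{k+1}=(1-b_k)Y_k+W(\tau_{k+1})-W(\tau_k)$. Dividing (1) by $\Phi_{k+1}$, a discrete form of the gauge in [1], gives
$$U_k=Y_k+\Phi_k\sum_{i<k}q_i\,D_c(x_i,\sigma_i).\tag{3}$$
Let $V_k\le1$ be the variance of one coordinate of $Y_k$. By the definition of the deficit,
$$\nu_k^2V_k=t_k(1-\chi_k).\tag{4}$$

*DDIM and the fitted step.* Here $\chi_k=1-\Phi_k^2$, which lies between $0$ and $2\sum_{i<k}b_i\le2w\tau_k$. By (2) and a Riemann sum estimate,
$$\log\Phi_k=-w\int_0^{\tau_k}\frac{s\,ds}{1+s^2}+O(wh)=-\frac w2\log(1+\tau_k^2)+O(wh).$$
This gives $|\chi_k-\chi(\tau_k)|\le Cwh$. Also $\chi'=2w\tau(1+\tau^2)^{-1-w}\in[0,w]$. Bernoulli's inequality gives $\chi\ge\min(w,1)\,\tau^2/(1+\tau^2)$.

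*DDPM.* Here $V_{k+1}=(1-b_k)^2V_k+h_k$, so $0\le V_k\le\tau_k$. The quantity $F_k=\tau_k\chi_k=\tau_k-V_k$ satisfies
$$F_{k+1}=F_k+(2b_k-b_k^2)(\tau_k-F_k).$$
Hence $0\le F_k\le2w\tau_k^2$. The function $F(\tau)=\tau\chi(\tau)$ solves $F'=2w(\tau-F)/(1+\tau)$ and has $|F''|\le2w$. So $e_k=F_k-F(\tau_k)$ obeys $e_{k+1}=(1-b_k)^2e_k+O(wh_k^2)$, and $|e_k|\le Cwh\tau_k$.

Finally, $\chi'=2w\int_0^1s(1+\tau s)^{-2-2w}ds\in[0,w]$. The integrand defining $\chi$ is at least $\tau s/2$, and the prefactor is at least $\frac23\min(w,1)$. This gives the lower bound. ∎

### A.3 Proof of Theorem 1

Here $C$ and all implied constants depend only on $\Gamma$, and not on $C_0$. Put $\tau_*=1/(4000\Gamma)$ and assume $T\ge\tau_*^{-2}$. We take $C_0$ large and then $S$ large. Since $M\le5T\le5S$, the largest variance $a_0$ satisfies
$$a_0\sqrt m\le CS^{-2},\qquad a_0\le CS^{-14}.\tag{5}$$
Since $\kappa w\le240\Gamma T$, Lemma 1 gives
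$$\kappa\chi_k,\ \kappa\chi(\tau_k)\le T/8\quad\text{if }\tau_k\le\tau_*,\qquad\kappa\chi(\tau_*)\ge2,\qquad\kappa\chi(\tfrac12)\ge2M.\tag{6}$$

**Step 1: the denoiser, and part (a).** Let $\gamma_j=1/(1+a_jt)$. Gaussian integration gives the posterior weight of component $j$:
$$\omega_j\propto\pi_j\,\gamma_j^{d/2}\,e^{\gamma_ja_j|\theta|^2/2}\;\mathbb E_s\,e^{\gamma_j(\langle\psi,\theta\rangle-t|\psi|^2/2)} .\tag{7}$$
Within a layer the $v_g$ have disjoint supports. So $|\psi|$ does not depend on the signs, and the expectation factors into hyperbolic cosines. The posterior mean of $s_g$ is
$$\hat s_g=\tanh\big(\gamma_{j_\ell}R\langle v_g,\theta^z\rangle\big)\quad(g\in G_\ell,\ \ell\ge1),\qquad\hat s_g=\mathrm{val}(g)\quad(g\in G_0).$$
Writing $\hat\psi_j$ for the centre with $s_g$ replaced by $\hat s_g$,
$$D_c=\sum_j\omega_j\gamma_j\big(\hat\psi_j+a_j\theta\big).\tag{8}$$

Iterated addition, iterated multiplication and division are in $\mathsf{TC}^0$ [20]. By Taylor expansion, so are $\exp$ on $(-\infty,0]$ and $\log$ on $[1,2]$, to polynomially many bits. After taking logarithms in (7) and subtracting the largest, (8) is a constant-depth composition of these operations.

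For $a\le\frac12$, the density of $\mathcal N(\psi,aI)$ relative to $\mathcal N(0,I)$ is at most $a^{-d/2}e^{|\psi|^2}$. This gives condition 2 of Definition 1. Finally,
$$\mathbb E|X|^2\le da_0+\delta(\rho^2M^2+R^2S)\le d,\qquad\mathbb E(X^{\rm out})^2\le a_0+\delta R^2\le1 .$$
This proves (a).

**Step 2: a good event.** Let $K^2=32\log S$. We claim that with probability at least $1-1/S$, for every $k$ and every axis or wire coordinate $e$,
$$\big||Y_k^y|^2-mV_k\big|\le S\sqrt m,\qquad|Y^e_k|\le CK,\qquad\nu_k|Y_k^e|\le CK\Big(\sqrt{t_k}+\frac1{\rho M}\Big).\tag{9}$$

The process $Y_k/\Phi_k$ has independent centred Gaussian increments. So $(|Y_k^y|^2-mV_k)/\Phi_k^2$ is a centred martingale with variance at most $Cm$. By Doob's inequality, the first bound fails with probability at most $C/S^2$.

For DDIM and the fitted step, the other two bounds follow from $|Z^e|\le K$, which fails with probability at most $2S^{-16}$. For DDPM, apply
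$$\Pr\Big[\sup_{s\le4^{-l}}|W^e(s)|>K2^{-l-1}\Big]\le2S^{-4}$$
for $0\le l\le\lceil\log_2(\rho M)\rceil$. Outside these events, $|W^e(t)|\le K\max(\sqrt t,1/(\rho M))$ on $[0,1]$. The recursion for $Y$ then gives $|Y_k^e-W^e(\tau_k)|\le wK\tau_k$. A union bound proves the claim.

We work on this event from now on. By (8), $|D_c^y|\le a_0|U^y|$, $|D_c^\xi|\le\rho M+a_0|U^\xi|$, and $|D_c^e|\le R+a_0|U^e|$ on each wire. Taking maxima over $k$ in (3) and using (5), we obtain
$$\big||U^y_k|^2-mV_k\big|\le2S\sqrt m,\qquad|U_k^\xi|\le C\rho M,\qquad\|U_k^z\|_\infty\le CR.\tag{10}$$
Let $J_k=\sum_jj\,\omega_{j,k}$. Then (8) gives, coordinatewise at step $k$,
$$D_c^\xi=\rho J_k+O(1),\qquad D_c^z=R\sum_\ell\omega_{j_\ell,k}\sum_{g\in G_\ell}\hat s_{g,k}v_g+O(1).\tag{11}$$

**Step 3: the posterior reads the deficit.** For $k\ge1$, equations (4), (5) and (10) give
$$\frac d2\log\gamma_j+\frac{\gamma_ja_j}2|\theta_k|^2=-\frac{ma_j}2t_k\chi_k+O\big(ma_0^2+a_0S\sqrt m+a_0\rho^2M^2\big).$$
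The error is $O(1/S)$. Dropping $\gamma_j$ from the axis term of (7) costs a further $O(a_0\rho^2M^2)$. Since $m(a_0-a_j)/2=\kappa\rho^2j$,
$$\log\frac{\omega_j}{\omega_0}=\log\frac{\pi_j}{\pi_0}+t_k\rho^2\Big(jQ_k-\frac{j^2}2\Big)+\Lambda_j+O(1/S),\qquad Q_k:=\frac{\xi_k}\rho+\kappa\chi_k.\tag{12}$$
Here $\Lambda_j$ is the wire contribution. It satisfies
$$\Lambda_j\le R\|\theta_k^z\|_1\le\rho\|\theta_k^z\|_\infty,\qquad|\Lambda_j|\le CR^2S=CS^7 .$$

**Step 4: the posterior starts at component $0$.** We show by induction on $k$ that
$$1-\omega_{0,k}\le\frac1{\rho M}\qquad\text{whenever }\tau_k\le\tau_*.\tag{13}$$
At $k=0$ the left side is $\delta$. Suppose (13) holds before step $k$. By (11), the axis and wire coordinates of all earlier values of $D_c$ are $O(1)$. By (3) and (9), on these coordinates
$$|\theta_k^e|\le CK\big(\sqrt{t_k}+1/(\rho M)\big).$$

For $j\ge T$, put $u=\rho j\sqrt{t_k}$. Then $\rho j\theta_k^\xi+\Lambda_j\le CK(u+1)$. By (6), $t_k\rho^2j\kappa\chi_k\le u^2/8$. So (12) yields
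$$\log\frac{\omega_j}{\omega_0}\le\log\frac{\pi_j}{\pi_0}+CK(u+1)-\frac38u^2\le\log\frac{\pi_j}{\pi_0}+CK^2 .$$
Summing over $j$ gives $1-\omega_{0,k}\le2\delta S^C$, where $C$ does not depend on $C_1$. We fix $C_1$ so that this is at most $1/(\rho M)$, which closes the induction.

**Step 5: the posterior visits the layers in order.** Let $\tau_k>\tau_*$, so that $t_k\rho^2\ge S^8/C$. By (12),
$$\log\frac{\omega_j}{\omega_{j'}}=-\frac{t_k\rho^2}2\big[(j-Q_k)^2-(j'-Q_k)^2\big]+O(S^7).$$
Hence $\omega_j\le e^{-S}$ whenever another index is closer to $Q_k$ by at least $\frac12$. With $\bar Q_k=\min(Q_k,M)$, this has three consequences.

- (i) If $Q_k\ge T$, then $J_k\ge\bar Q_k-\frac32$.
- (ii) If $|\bar Q_k-j_\ell|>1$, then $\omega_{j_\ell,k}\le e^{-S}$.
- (iii) If $|\bar Q_k-j_\ell|\le\frac14$, then $\omega_{j_\ell,k}\ge1-Me^{-S}\ge\frac12$.

We next remove the noise from $\bar Q_k$. Set $P_0=0$ and
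$$P_k=\frac{\Phi_k}{\tau_k}\sum_{i<k,\ \tau_i>\tau_*}q_iJ_i\ge0,\qquad H_k=\min\big(P_k+\kappa\chi(\tau_k),\,M\big).$$
For $\tau_k>\tau_*$, equations (3), (9), (11) and (13) give $\xi_k/\rho=P_k+O(K/\rho)$. By Lemma 1,
$$|H_k-\bar Q_k|\le CK/\rho+CTh\le\tfrac18.\tag{14}$$

If $\tau_k\le\tau_*$, then $P_{k+1}=P_k=0$. Otherwise,
$$\tau_{k+1}(P_{k+1}-P_k)=h_k(1+w_k)J_k-(h_k+b_k\tau_k)P_k .$$
Since $b_k\tau_k\le h_kw_k$, it follows in this case that
$$\lambda_k(J_k-P_k)\le P_{k+1}-P_k\le CTh_k,\qquad\lambda_k:=\frac{h_k(1+w_k)}{\tau_{k+1}}\le1.\tag{15}$$
Together with Lemma 1 and (6), this gives
$$H_0=0,\qquad H_{k+1}-H_k\le CTh_k\le\tfrac18,\qquad H_k=M\ \text{ for }\tau_k\ge\tfrac12.\tag{16}$$

We claim that $H_k\ge T+1$ implies $H_{k+1}\ge H_k$. The hypothesis forces $\tau_k>\tau_*$ by (6), and $Q_k\ge T$ by (14). Using (i), (14) and $\kappa\chi(\tau_k)\ge2$,
$$J_k\ge H_k-2\ge\min(P_k,M-2).$$
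By (15), $P_{k+1}\ge\min(P_k,J_k)\ge\min(P_k,M-2)$. Adding $\kappa\chi(\tau_{k+1})\ge\kappa\chi(\tau_k)\ge2$ proves the claim.

Let $I_\ell=\{k\le N:|H_k-j_\ell|\le\frac54\}$. The $j_\ell$ are three apart and $j_0=T+3$. By the claim, all of $I_\ell$ precedes all of $I_{\ell'}$ when $\ell<\ell'$. By (13), (14) and (ii),
$$\omega_{j_\ell,k}\le\frac1{\rho M}\qquad\text{for }k\notin I_\ell.\tag{17}$$

Define $A_{\ell,k}=\sum_{i<k,\,i\in I_\ell}q_i\,\omega_{j_\ell,i}$. On steps with $|H_i-j_\ell|\le\frac18$, (14) and (iii) give $\omega_{j_\ell,i}\ge\frac12$. For $\ell<T$, the sequence $H$ enters this range below $j_\ell$ and leaves it above $j_\ell+\frac18$. By (16), these steps have total length at least $1/(CT)$. For $\ell=T$, they include all steps with $\tau_i\ge\frac12$. Therefore
$$A_{\ell,N}\ge\frac1{CT}\quad(\ell<T),\qquad A_{T,N}\ge\frac18.\tag{18}$$

**Step 6: each visit evaluates a layer.** We show by induction on $k$ that
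$$|\hat s_{g,k}-\mathrm{val}(g)|\le e^{-S}\qquad\text{whenever }g\in G_\ell,\ k\in I_\ell.\tag{19}$$
This is exact for $\ell=0$. If (19) holds before step $k$, then (3), (9), (11) and (17) give, coordinatewise,
$$U_k^z=R\Phi_k\sum_{\ell'}A_{\ell',k}\sum_{g'\in G_{\ell'}}\mathrm{val}(g')\,v_{g'}+O(K).\tag{20}$$

Let $k\in I_\ell$ and $g\in G_\ell$ with $\ell\ge1$. Only layers $\ell-1$, $\ell$ and $\ell+1$ meet the support of $v_g$. By Step 5, $A_{\ell+1,k}=0$ when that layer exists, and $A_{\ell-1,k}=A_{\ell-1,N}$. Hence
$$\mathrm{val}(g)\langle v_g,U_k^z\rangle\ge R\Phi_k\Big(A_{\ell,k}|v_g|^2+A_{\ell-1,N}\Big|\sum_{e\in\mathrm{in}(g)}\epsilon_e\,\mathrm{val}(\mathrm{tail}\,e)\Big|\Big)-CKS .$$
The inner sum is an odd integer. By (18), the right side is at least $R/(CT)-CKS\ge S^2/C$. Since $\nu_k\ge\tau_*$ and $\gamma_{j_\ell}\ge\frac12$, the argument of $\tanh$ has the sign of $\mathrm{val}(g)$ and magnitude at least $S^5/C$. This proves (19).

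At $k=N$ we have $x_N=U_N$. By (18) and (20), $f(c)\,x_N^{\rm out}\ge R\Phi_N/8-CK\ge R/C$. Also $H_N=M$, so (iii) and (19) apply to the last layer at step $N$. Since $a_0|\theta_N|\le CS^{-2}$, formula (8) gives the second conclusion of (b). ∎

### A.4 Proofs of Theorem 2 and the corollaries

*Theorem 2.* Theorem 1, with $\underline w=\min(w,1)$ and $\Gamma=\max(w,1)$, shows that every language in $\mathsf{TC}[T]$ is decided in $O(T)$ steps.

Conversely, suppose a perfect model decides $f$ in $N=O(T)$ steps, and use the uniform mesh. The posterior reweights the prior by a decreasing function of $|X-x|^2$. By Chebyshev's association inequality,
$$\mathbb E\big[|X-x|^2\,\big|\,X+\sigma Z=x\big]\le\mathbb E|X-x|^2\le2|x|^2+\mathrm{poly}(n).$$
So each denoiser satisfies $|D|\le3|x|+\mathrm{poly}(n)$. Its Jacobian is the posterior covariance divided by $\sigma^2$, so it has norm at most $2|x|^2+\mathrm{poly}(n)$.

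With probability at least $0.99$, the noise path is bounded by $\mathrm{poly}(n)$. On that event, since $h/\tau_k=1/k$,
$$|U_{k+1}|\le(1+C_w/k)|U_k|+\mathrm{poly}(n)\qquad(k\ge1).$$
The trajectory thus stays in a ball of polynomial radius, on which each step has a polynomial Lipschitz constant. Polynomially many bits of precision reproduce the output to within $\frac12$, and each step is a $\mathsf{TC}^0$ computation.

By Hoeffding's inequality and a union bound over prompts, there are $O(n)$ bounded noise paths of which a majority succeed on every prompt (Adleman's argument [21]). Hard-wiring them gives a polynomial-size circuit of depth $O(N)$. ∎

*Corollary 1.* By convexity of relative entropy,
$$\mathcal I\le\max_c\mathbb E_{p_c}\mathrm{KL}\big(\mathcal N(X,I)\,\|\,\mathcal N(0,2I)\big)\le\tfrac d2\big(\log2-\tfrac12\big)+\tfrac d4\le d .$$
Proposition 1 gives the first claim. For the second, choose $d=\mathrm{poly}(n)$ with $d^{2\varepsilon}\ge2S^{24}$. Apply Theorem 1 with $\Gamma=1$, $\underline w=d^{-1/2+\varepsilon}$ and $m=d-S-1\ge d/2\ge S^{24}/\underline w^2$. ∎

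*Corollary 2.* Take the funnel of a language in $\mathsf P\setminus\mathsf{NC}$. The three steps of Definition 3 sample $p_c$ in constant depth. A student as described would output the correct sign with probability at least $0.65$. Adleman's argument would then give polynomial-size majority circuits of polylogarithmic depth, placing the language in $\mathsf{NC}$. ∎

## B Bounded dimension: proof of Theorem 3

Here the sampler is DDPM, so $t=\tau$ and $\theta=U$. Constants may depend on $w$.

**Upper bound.** Use the uniform mesh and the ball from Appendix A.4. Round the state to the grid $\eta\mathbb Z^d$ before each step. Compute the deterministic part of the step to accuracy $\eta$, and round it to the same grid. Inside the ball, this moves the mean of the Gaussian transition by at most $\eta\cdot\mathrm{poly}(n)$. The transition has covariance $I/N$. For a suitable inverse-polynomial $\eta$, the original and modified chains can therefore be coupled to agree with probability at least $0.98$.

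The rounded states of the modified chain depend only on the rounded noise increments. Inside the ball they take $O(\log n)$ bits, because $d$ is bounded. Each transition is in $\mathsf{TC}^0\subseteq\mathsf{L/poly}$. Supply $O(n)$ sequences of rounded increments as advice, chosen by Adleman's argument. Run them one after another, abandon any run that leaves the ball, and take the majority sign. This is an $\mathsf{L/poly}$ algorithm.

**Construction.** Every language in $\mathsf{L/poly}$ has polynomial-size branching programs [22]. We use maps $f_1,\dots,f_T$ on $\{0,\dots,S-1\}$, each determined by one prompt bit. We may assume that $S$ is even and large, $S\ge T$, and $f_1$ is constant. The final state is $0$ for acceptance and $S/2$ for rejection. Put
$$u_s=\Big(\cos\frac{2\pi s}S,\ \sin\frac{2\pi s}S\Big),\qquad M=4T,\quad R=S^4,\quad R'=S^6,\quad\rho=S^{15}.$$
Write $x=(\xi,z^0,z^1)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$. At stage $\ell$, the *target* register is $z^{\ell\bmod2}$ and the other register is the *source*. The output is the first coordinate of the last target.

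For $0\le j\le M$, define laws $\mathcal W_j$ and $\mathcal E_j$ on the registers. Both are the point mass at $0$, with two exceptions for each $1\le\ell\le T$.

- *Write.* Under $\mathcal W_{4\ell-3}$, the pair (source, target) equals $R(u_s,u_{f_\ell(s)})$ with $s$ uniform.
- *Erase.* Under $\mathcal E_{4\ell-1}$, the source is uniform on $\{\pm R'\}^2$ and the target is $0$.

Set
$$p_c\propto\sum_je^{-w\rho j^2/(2M)}\,\delta_{\rho+j}\otimes\mathcal W_j,\qquad\bar p\propto\sum_je^{-(1+w)\rho j^2/(2M)}\,\delta_j\otimes\mathcal E_j .$$
Let $\mathcal A$ be the union of the supports of all the $p_c$. It has polynomial size. Define
$$p_u=(1-e^{-\rho^3})\,\bar p+e^{-\rho^3}\,\mathrm{Unif}(\mathcal A).$$
Both denoisers are softmax averages over polynomially many points. Also $p_c\le|\mathcal A|e^{\rho^3}p_u$ and $\mathbb E_{p_c}(X^{\rm out})^2\le1$. So this is a perfect model with $\mu=1$.

**Timing.** Let $h\le S^{-7}$ and $K=\log S$. With probability at least $0.9$, all five Brownian coordinates stay in $[-K,K]$. On this event $|U_k|\le C\rho$, and the registers of $U_k$ are at most $CR'$ in size. Every atom has log-likelihood $O(\rho^2)$. Hence the uniform part of $p_u$ has posterior mass at most $e^{-\rho^3+C\rho^2}$.

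It follows that $U_k^\xi=(1+w)\rho t_k+O(S)$. Up to constants independent of $j$, the log-weights of component $j$ under $p_c$ and under $\bar p$ are therefore
$$-\frac{w\rho}{2M}(j-Mt_k)^2+O(S^{12})\qquad\text{and}\qquad-\frac{(1+w)\rho}{2M}(j-Mt_k)^2+O(S^{12}).$$
Since $\rho/M\ge S^{14}/4$, both weights are at most $e^{-S}$ outside the window $|j-Mt_k|<1$. Both are at least $\frac12$ when $|j-Mt_k|\le\frac14$. For $0<j<M$, the latter steps have total length at least $1/(4M)$.

The write and erase windows are disjoint and alternate. We absorb all drifts of size $e^{-S}\mathrm{poly}(S)$ into the noise, whose oscillation is then at most $3K$ in each coordinate.

**Invariant.** Let $s_\ell$ be the state of the program after $\ell$ maps. We show that after the erase window of stage $\ell$, the registers of $U$ satisfy
$$\text{source}=O(K),\qquad\text{target}=\alpha Ru_{s_\ell}+O(K),\qquad\frac1{8M}\le\alpha\le1+w .$$

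*Writing.* In stage $1$, the target drifts along $u_{s_1}$ because $f_1$ is constant. In stage $\ell\ge2$, argue by induction over the steps of the window. Suppose the source is $\alpha'Ru_{s_{\ell-1}}+O(K)$ with $\alpha'\ge1/(8M)$, and the target is $\beta Ru_{s_\ell}+O(K)$ with $\beta\ge0$. All atoms of the write law have the same norm. So the posterior log-odds of $s_{\ell-1}$ against any other state are at least
$$\alpha'R^2\big(1-\cos(2\pi/S)\big)-CRK\ge S^5/C .$$
Up to absorbed terms, the drift is then $(1+w)\omega R(u_{s_{\ell-1}},u_{s_\ell})$, where $\omega$ is the weight of the write component. This preserves the supposed form. At the end of the window, $1/(8M)\le\beta\le1+w$ and the source has size at most $CR$.

*Erasing.* The target has no drift in this window. Each source coordinate $\zeta$ has drift $-w\omega'R'\tanh(R'\zeta)$, where $\omega'$ is the weight of the erase component. This drift moves $\zeta$ by at most $1$ per step. If $\zeta\ge1$ throughout the window, the drift would lower it by at least $wR'/(16M)$. That exceeds $CR+3K$, which is impossible. After the last step at which $\zeta<1$, the drift is nonpositive, so the final value is at most $2+3K$. The symmetric argument gives $|\zeta|\le2+3K$.

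This bound does not depend on earlier errors, so the constants in the invariant do not grow with $\ell$. After stage $T$,
$$f(c)\,x^{\rm out}\ge\frac R{8M}-CK\ge1 .$$
The model therefore decides $f$ in $S^7$ steps. ∎
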